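\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{A Short Convergence Proof for Time Domain Decomposition Algorithms\\ in Linear Parabolic Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Distributed control of the heat equation with a quadratic tracking cost leads to a forward equation coupled with a backward one. Liu and Wang proved that, after discretization in space, the additive and multiplicative Schwarz iterations for this system converge on two nonoverlapping time subdomains. We prove their theorem by differentiating a weighted difference of squared norms and completing a square. No diagonalization, solution formula or compactness argument is used. The only hypothesis on the discrete Laplacian is a Poincar\'e inequality with constant $c>0$. The proof gives convergence uniformly in time, with factor $q=\sqrt{1+\gamma c^2}-c\sqrt\gamma<1$ per additive step and $q^2$ per multiplicative step, where $\gamma>0$ is the regularization parameter. These factors were known from spectral analysis. The same lemma yields convergence for any number of subdomains, at a rate that depends on their minimal length but not on their number. A uniform overlap is allowed if the discrete Laplacian is symmetric. Time is continuous throughout.
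\end{abstract}

\begin{keyword}
PDE-constrained optimization \sep forward-and-backward system \sep time domain decomposition \sep Schwarz algorithms \sep energy estimates
\end{keyword}
\end{frontmatter}

%=============================================================
\section{Introduction}
%=============================================================
Optimal control of diffusion processes requires the solution of a state equation, posed forward in time, together with an adjoint equation, posed backward \cite{Troltzsch}. Since all time levels are coupled, it is attractive to cut the time interval into pieces and solve the smaller problems in parallel; see \cite{Heinkenschloss} for an early method of this type. In the classical Schwarz iteration, each piece takes its initial state from the left neighbor and its terminal adjoint state from the right neighbor. Unlike its counterpart for elliptic problems, this iteration converges without overlap.

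Two kinds of proof are available. The first is spectral. Gander and Kwok \cite{GanderKwok} analyzed two subdomains and explained the convergence by a hidden Robin condition. Gander and Lu \cite{GanderLu} diagonalize a symmetric spatial operator, eliminate one unknown, solve the resulting second-order equations in hyperbolic functions, and estimate the convergence factor over the spectrum. Along the same lines, Lu and Vanzan \cite{LuVanzan} obtained a rate independent of the number of subdomains, for the additive iteration on nonoverlapping subdomains of a fixed size.

The second kind uses energy estimates. Liu and Wang \cite[Theorems 4.1 and 4.2]{LiuWang} start from an equivalent hybrid formulation and integrate an identity for $\gamma\|e\|^2-\|w\|^2$, where $e$ and $w$ are the errors in the state and adjoint state. This shows that the interface error does not increase. They then let the iteration index tend to infinity, conclude that certain time integrals vanish in the limit, and pass from these integrals to values at the interface. The last step needs a further argument, such as the equivalence of norms on the finite-dimensional space of solutions, and a rate is derived only under an additional assumption on the iterates. The same identity was recently used by Garai \cite{Garai} for a ParaDiag iteration. Kwok \cite{Kwok} used energy estimates to obtain contraction rates for an optimized Schwarz method with two subdomains. We know \cite{Kwok} only from its abstract and have not compared its estimates with ours.

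In this paper, we replace $\gamma\|e\|^2-\|w\|^2$ by $\gamma\|e\|^2-q^2\|w\|^2$. For a suitable $q<1$, the derivative of this quantity is at most minus a perfect square. The quantity is nonpositive at $t=0$, because $e(0)=0$, so it is nonpositive at the interface, and this is already the contraction estimate. The spectral calculation and the limiting argument both disappear. The starting computation is that of \cite{LiuWang}, and monotone indefinite quadratic forms are a classical tool in the theory of exponential dichotomies \cite{Coppel}. The value of $q$ is also known \cite[Theorem 2]{GanderLu}. Our contribution is the short route to it, under the same Poincar\'e inequality as in \cite{LiuWang}.

Section \ref{sec:opt} states the problem. Section \ref{sec:lemma} proves the one lemma that we need, and Section \ref{sec:two} deduces the theorems of Liu and Wang from it. Section \ref{sec:many}, which is not needed for those theorems, treats many subdomains and, for a symmetric spatial operator, a uniform overlap. Section \ref{sec:con} concludes.

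%=============================================================
\section{The Optimality System and its Semi-discretization}\label{sec:opt}
%=============================================================
Let $\Omega\subset\IR^d$ be a bounded Lipschitz domain, $Q=\Omega\times(0,T)$ and $\gamma>0$. The model problem is to minimize
\[
J(y,u)=\tfrac12\|y-g\|_{L^2(Q)}^2+\tfrac\gamma2\|u\|_{L^2(Q)}^2
\quad\text{subject to}\quad -\partial_ty+\Delta y=f+u,\quad y(\cdot,0)=y_0,
\]
with homogeneous Dirichlet conditions. The optimal control is $u=p/\gamma$, where $p$ is the adjoint state \cite{Troltzsch}. After discretization in space, the optimality system consists of
\begin{equation}\label{opt}
-y'+\Delta_hy-p/\gamma=f,\qquad p'+\Delta_hp+y=g
\end{equation}
on $[0,T]$, with $y(0)=y_0$ and $p(T)=0$. Here $f,g\in L^2(0,T;\IR^n)$, and solutions are absolutely continuous.

We fix an inner product $\ip{\cdot}{\cdot}$ on $\IR^n$, with norm $\|\cdot\|$, and assume throughout that the matrix $\Delta_h$ satisfies the discrete Poincar\'e inequality
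\begin{equation}\label{poincare}
\ip{\Delta_hv}{v}\le-c\|v\|^2\quad\text{for all }v\in\IR^n,\qquad c>0.
\end{equation}
For the five-point Laplacian on the unit square, the smallest eigenvalue of $-\Delta_h$ is $8h^{-2}\sin^2(\pi h/2)$, so $c=16$ works for every mesh size $h\le1/2$. Define
\begin{equation}\label{q}
q=\sqrt{1+\gamma c^2}-c\sqrt\gamma,\qquad\text{so that}\qquad 0<q<1\quad\text{and}\quad 1-q^2=2c\sqrt\gamma\,q.
\end{equation}

%=============================================================
\section{Two Monotone Quantities on a Subdomain}\label{sec:lemma}
%=============================================================
The difference $(e,w)$ of two solutions of \eqref{opt} on an interval $[a,b]$ satisfies
\begin{equation}\label{err}
e'=\Delta_he-w/\gamma,\qquad w'=-\Delta_hw-e.
\end{equation}

\begin{lemma}\label{lem}
Along any solution of \eqref{err} on $[a,b]$,
\[
F:=\gamma\|e\|^2-q^2\|w\|^2\ \text{ is nonincreasing},\qquad
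G:=\|w\|^2-q^2\gamma\|e\|^2\ \text{ is nondecreasing}.
\]
Consequently, for all $t\in[a,b]$,
\begin{equation}\label{stab}
(1-q^2)\bigl(\gamma\|e(t)\|^2+\|w(t)\|^2\bigr)\le\gamma\|e(a)\|^2+\|w(b)\|^2.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{err} and \eqref{poincare},
\begin{equation}\label{basic}
(\gamma\|e\|^2)'\le-2c\gamma\|e\|^2-2\ip ew,\qquad
(\|w\|^2)'\ge2c\|w\|^2-2\ip ew.
\end{equation}
Since $1-q^2=2c\sqrt\gamma\,q$, it follows that
\begin{align*}
F'&\le-2c\gamma\|e\|^2-2(1-q^2)\ip ew-2cq^2\|w\|^2=-2c\,\|\sqrt\gamma\,e+qw\|^2\le0,\\
G'&\ge2c\|w\|^2-2(1-q^2)\ip ew+2cq^2\gamma\|e\|^2=2c\,\|w-q\sqrt\gamma\,e\|^2\ge0.
\end{align*}
The left side of \eqref{stab} equals $F(t)+G(t)$, which is at most $F(a)+G(b)\le\gamma\|e(a)\|^2+\|w(b)\|^2$.
\end{proof}

The lemma also shows that \eqref{opt} has exactly one solution on $[a,b]$ with prescribed $y(a)$ and $p(b)$. Indeed, for fixed $y(a)$, the initial value problem defines an affine map $p(a)\mapsto p(b)$ of $\IR^n$. This map is injective by \eqref{stab}, hence bijective. Thus the global solution $(y,p)$ and all the iterates below are well defined.

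%=============================================================
\section{Nonoverlapping Algorithms with Convergence Analysis}\label{sec:two}
%=============================================================
Fix $T_1\in(0,T)$ and arbitrary starting vectors $y_1^0(T_1)$ and $p_2^0(T_1)$. For $k\ge1$, let $(y_1^k,p_1^k)$ solve \eqref{opt} on $[0,T_1]$ and let $(y_2^k,p_2^k)$ solve \eqref{opt} on $[T_1,T]$, with
\[
y_1^k(0)=y_0,\quad p_1^k(T_1)=p_2^{k-1}(T_1),\qquad
y_2^k(T_1)=y_1^\star(T_1),\quad p_2^k(T)=0.
\]
As in \cite{LiuWang}, the choice $\star=k-1$ is the additive algorithm (ASN), and $\star=k$ is the multiplicative algorithm (MSN). The errors $e_i^k=y_i^k-y$ and $w_i^k=p_i^k-p$ satisfy \eqref{err} with
\begin{equation}\label{bc}
e_1^k(0)=0,\quad w_1^k(T_1)=w_2^{k-1}(T_1),\qquad
e_2^k(T_1)=e_1^\star(T_1),\quad w_2^k(T)=0.
\end{equation}
We measure them at the interface and uniformly in time by
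\[
Z_k=\gamma\|e_1^k(T_1)\|^2+\|w_2^k(T_1)\|^2,\qquad
M_k=\max_i\max_t\bigl(\gamma\|e_i^k(t)\|^2+\|w_i^k(t)\|^2\bigr),
\]
where $t$ ranges over the $i$-th closed subinterval.

\begin{theorem}\label{thmASN}
Under \eqref{poincare}, the ASN algorithm converges for every initial guess. For $k\ge1$,
\[
Z_k\le q^2Z_{k-1},\qquad M_k\le\frac{q^{2(k-1)}}{1-q^2}\,Z_0.
\]
\end{theorem}

\begin{proof}
On $[0,T_1]$ we have $e_1^k(0)=0$, so Lemma \ref{lem} gives $F(T_1)\le F(0)\le0$. On $[T_1,T]$ we have $w_2^k(T)=0$, so it gives $G(T_1)\le G(T)\le0$. By \eqref{bc}, these two inequalities read
\begin{equation}\label{key}
\gamma\|e_1^k(T_1)\|^2\le q^2\|w_2^{k-1}(T_1)\|^2,\qquad
\|w_2^k(T_1)\|^2\le q^2\gamma\|e_1^\star(T_1)\|^2.
\end{equation}
Adding them with $\star=k-1$ gives $Z_k\le q^2Z_{k-1}$, and \eqref{stab} gives $(1-q^2)M_k\le Z_{k-1}$.
\end{proof}

\begin{theorem}\label{thmMSN}
Under \eqref{poincare}, the MSN algorithm converges for every initial guess. For $k\ge1$,
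\[
\|w_2^k(T_1)\|\le q^2\|w_2^{k-1}(T_1)\|,\qquad M_k\le\frac{q^{4(k-1)}}{1-q^2}\,\|w_2^0(T_1)\|^2.
\]
\end{theorem}

\begin{proof}
Chaining the inequalities \eqref{key} with $\star=k$ gives the first estimate. By \eqref{stab} and the first inequality in \eqref{key}, $(1-q^2)M_k\le\|w_2^{k-1}(T_1)\|^2$, which gives the second.
\end{proof}

This completes the proof of Theorems 4.1 and 4.2 of \cite{LiuWang}. The factor $q$ depends only on $c\sqrt\gamma$, and not on $n$, $T$ or $T_1$. For example, the five-point Laplacian on the unit square with $\gamma=10^{-2}$ has $q<0.29$ on every mesh with $h\le1/2$.

No smaller factor is valid for all interval lengths. Suppose that $\Delta_h\phi=-c\phi$ with $\phi\ne0$, and put $\mu=\sqrt{c^2+1/\gamma}$. Then
\[
e=\sinh(\mu t)\,\phi,\qquad w=-\gamma\bigl(\mu\cosh(\mu t)+c\sinh(\mu t)\bigr)\phi
\]
solve \eqref{err} with $e(0)=0$, and $\sqrt\gamma\,\|e(T_1)\|/\|w(T_1)\|\to1/(\sqrt\gamma(\mu+c))=q$ as $T_1\to\infty$. For symmetric $\Delta_h$, the spectral calculation in \cite{GanderLu} gives the exact factor for each $T_1$ and $T$, and it also covers $c=0$, which is excluded here.

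The estimates use the spatial operator only through \eqref{basic}. They therefore remain valid if $\Delta_h$ is nonsymmetric and its adjoint appears in the equation for $p$. They also hold, in the $L^2(\Omega)$ norm, for weak solutions of the iteration without spatial discretization. For if $v\in L^2(a,b;H_0^1(\Omega))$ and $v'\in L^2(a,b;H^{-1}(\Omega))$, then $\|v\|^2$ is absolutely continuous with derivative $2\ip{v'}{v}$ \cite[Section 5.9.2, Theorem 3]{Evans}. Hence \eqref{basic} holds almost everywhere, with $c$ the first Dirichlet eigenvalue of $-\Delta$.

%=============================================================
\section{Algorithms with Many Subdomains and with Overlap}\label{sec:many}
%=============================================================
In \cite{LiuWang}, the extension to many subdomains is asserted without proof, and the analysis of the overlapping algorithms is left open. We now treat both. For the additive algorithm without overlap, a rate independent of the number of subdomains is due to Lu and Vanzan \cite{LuVanzan}. Overlap between two subdomains is considered in \cite{GanderKwok}.

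Cover $[0,T]$ by $K\ge2$ intervals $[T_i^l,T_i^r]$ with $T_1^l=0$ and $T_K^r=T$. Assume that consecutive intervals overlap by the same amount $\delta=T_i^r-T_{i+1}^l\ge0$, and that every interval has length at least $H>\delta$. Let $(y_i^k,p_i^k)$ solve \eqref{opt} on the $i$-th interval with
\[
y_i^k(T_i^l)=y_{i-1}^\star(T_i^l),\qquad p_i^k(T_i^r)=p_{i+1}^{k-1}(T_i^r),
\]
except that $y_1^k(0)=y_0$ and $p_K^k(T)=0$. Again $\star=k-1$ is the additive algorithm, and $\star=k$ is the multiplicative one, swept from left to right. Define $e_i^k$, $w_i^k$ and $M_k$ as before, and set
\[
X_k=\sum_{i=1}^{K-1}\gamma\|e_i^k(T_i^r-\delta)\|^2,\qquad
Y_k=\sum_{i=2}^{K}\|w_i^k(T_i^l+\delta)\|^2,
\]
\[
\theta_0=\frac{\sqrt\gamma+qH}{\sqrt\gamma+H/q}<1,\qquad
\theta=\theta_0+(1-\theta_0)\frac\delta H<1.
\]

\begin{theorem}\label{thmK}
Assume \eqref{poincare}. If $\delta>0$, assume also that $\Delta_h$ is symmetric with respect to $\ip\cdot\cdot$. Then, for both algorithms, every initial guess and all $k\ge1$,
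\[
M_k\le\frac{\theta^{k-1}}{(1-q^2)(1-\theta)}\,(X_0+Y_0).
\]
\end{theorem}

\begin{proof}
Let $(e,w)$ solve \eqref{err} on an interval $[a,b]$ of length $L\ge H$, and put
\[
z=\gamma\|e\|^2+\|w\|^2,\qquad N(s)=\gamma\|e(b-s)\|^2+\|w(a+s)\|^2\quad(0\le s\le L).
\]
Thus $N(L)$ measures the data that a subdomain receives, and $N(\delta)$ the data that it passes on. We claim that $N(\delta)\le\theta N(L)$.

(I) Consider first $s=0$. By Lemma \ref{lem},
\[
(1-q^2)z(t)=F(t)+G(t)\ge F(b)+G(a)=N(0)-q^2N(L).
\]
By \eqref{basic}, $(\|w\|^2-\gamma\|e\|^2)'\ge2cz\ge0$. Integrating over $[a,b]$ and using \eqref{q}, we obtain
\[
N(L)-N(0)\ge2c\int_a^{a+H}z\,dt\ge\frac{H}{q\sqrt\gamma}\bigl(N(0)-q^2N(L)\bigr).
\]
This rearranges to $N(0)\le\theta_0N(L)$, which is the claim for $\delta=0$.

(II) Now let $\delta>0$. Differentiating \eqref{err} shows that both $v=e$ and $v=w$ satisfy $v''=\Delta_h^2v+v/\gamma$. By symmetry of $\Delta_h$,
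\[
\tfrac12(\|v\|^2)''=\|v'\|^2+\|\Delta_hv\|^2+\|v\|^2/\gamma\ge0.
\]
Hence $N$ is convex, and $N(\delta)\le(1-\delta/L)N(0)+(\delta/L)N(L)\le\theta N(L)$ by (I).

Summing the claim over the subdomains, and applying \eqref{stab} on each, gives
\[
X_k+Y_k\le\theta(X_\star+Y_{k-1}),\qquad(1-q^2)M_k\le X_\star+Y_{k-1}.
\]
If $\star=k-1$, then $X_\star+Y_{k-1}\le\theta^{k-1}(X_0+Y_0)$. If $\star=k$, then $(1-\theta)X_k+Y_k\le\theta Y_{k-1}$, so that $X_\star+Y_{k-1}\le Y_{k-1}/(1-\theta)\le\theta^{k-1}Y_0/(1-\theta)$. The theorem follows in both cases.
\end{proof}

The factor $\theta$ depends only on $c$, $\gamma$, $H$ and $\delta$. It tends to $1$ as $H\to0$, in agreement with the slowdown reported in \cite{LiuWang} when a fixed interval is cut into more pieces. The bound is not sharp in $\delta$: it proves convergence with overlap, but shows no gain from it.

%=============================================================
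\section{Conclusions}\label{sec:con}
%=============================================================
Under a Poincar\'e inequality, two weighted differences of squared norms are monotone along the error equations. This one fact gives the solvability of the subdomain problems, the contraction of the interface errors and the convergence, uniformly in time, of the additive and multiplicative algorithms on two nonoverlapping subdomains. With one integration it extends to many subdomains, and with a convexity argument to a uniform overlap when the spatial operator is symmetric. Like the theorems of \cite{LiuWang}, these results concern one-level algorithms in continuous time with exact subdomain solves. They do not cover the leapfrog discretization or the coarse grid corrections used in the experiments there.

\end{document}
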